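# Multi-Objective Submodular Maximization under a Size Constraint by Polynomial-Size Summaries with Tight Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization prepares for an unknown user by storing a list that contains a good solution for every non-negative weighted sum of $d$ submodular objectives. Lists work well for small $d$, but a list of polynomial length can lose a factor of about $\sqrt d$. In this paper, we ask what an arbitrary summary of polynomial size can achieve. We show that under a size constraint, the best approximation factor as a function of $d$ is $\Theta(d^{1/3})$. We propose an algorithm RRMC, which makes polynomially many value queries and then assembles a solution for any weight vector without evaluating the objectives again. For any number $n$ of items, its regret ratio is at most $1-1/(3d^{1/3}+1)$ for non-negative monotone objectives, and $1-\Omega(d^{-1/3})$ in expectation without monotonicity. Conversely, for fixed $K$ and large $d$, every scheme using $n^K$ bits or queries has regret ratio at least $1-O(Kd^{-1/3})$ on some instance with $d\le n\le d^{O(K)}$. Any constant regret ratio below one requires $2^{\Omega(d)}$ bits, even with $n$ polynomial in $d$. Both lower bounds are unconditional, allow randomization, and use only matroid rank functions.

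## Introduction

Many selection tasks amount to maximizing a submodular function over the subsets of at most $b$ out of $n$ items. For one monotone objective, the greedy algorithm achieves the approximation ratio $1-1/e$ (Nemhauser, Wolsey, and Fisher 1978). Often, however, there are several objectives $f_1,\dots,f_d$, e.g., one for each topic or scenario, and users weigh them differently. A user with weight vector $\boldsymbol w\in\mathbb R_+^d$ wants to maximize $f^{\boldsymbol w}=\sum_i w_if_i$ over the feasible set $\mathcal C$. One would like to do the optimization once, before $\boldsymbol w$ is known.

Soma and Yoshida (2017) proposed to precompute a list $S\subseteq\mathcal C$ of $k$ solutions with small regret ratio

$$\max_{\boldsymbol w\in\mathbb R_+^d}\left(1-\frac{\max_{X\in S}f^{\boldsymbol w}(X)}{\max_{X\in\mathcal C}f^{\boldsymbol w}(X)}\right).\tag{1}$$

Using an $\alpha$-approximation algorithm for one objective, they obtained $1-\alpha/d$ with $k=d$, and $1-\alpha+O(1/k)$ for $d=2$. Feng and Qian (2021) treated general $d$ by sampling weight vectors, with the bound $1-\alpha+O(\sqrt{d-1}\,(\frac{d}{k-d})^{1/(d-1)})$. Wang, Zheng, and Meng (2023) improved the last term to $O((k-d)^{-2/(d-1)})$ for fixed $d$. For fixed $d$ and monotone objectives, a $(1-1/e-\epsilon)$-approximate Pareto set can also be computed (Chekuri, Vondrák, and Zenklusen 2010).

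These error terms become small only when $k$ is exponential in $d$. Results on polytope approximation (Barvinok 2014) imply that lists of polynomial length with approximation factor $O(\sqrt d)$ exist. Such lists cannot do much better (Lemma 1).

This obstacle says little about the problem itself. It already occurs for linear objectives, where $nd$ numbers determine an optimal solution for every $\boldsymbol w$. Moreover, the list algorithms above use submodularity only inside the single-objective solver. One could instead sketch each monotone objective separately within a factor $\tilde O(\sqrt n)$ (Goemans et al. 2009), but such sketches must lose a factor polynomial in $n$ (Balcan and Harvey 2018). Thus, a basic question remains: *how well can all weighted sums of many submodular objectives be solved in advance, with polynomial resources and no restriction on what is stored?*

In this paper, we answer this question, in terms of $d$, for size constraints.

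- We propose a polynomial-time algorithm RRMC. Its approximation factor is $3d^{1/3}+1$ for monotone objectives (Theorem 1), and $O(d^{1/3})$ in expectation for general non-negative submodular objectives (Theorem 2). This is beyond the reach of any list of polynomial length.
- We prove that no scheme with polynomially many bits or queries has a factor $o(d^{1/3})$ on all instances (Theorem 3).
- We prove that every constant factor requires $2^{\Omega(d)}$ bits, even when $n$ is polynomial in $d$ (Theorem 4). Thus, for general submodular objectives, no change of representation removes the exponential cost of the existing algorithms.

The lower bounds extend the matroid construction of Balcan and Harvey (2018). It requires a family of sets with small overlaps. Our version only requires that any $L$ of the sets have a small common intersection.

## Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $V$ be a set of $n$ items. For $f:2^V\to\mathbb R$, write $f(v\mid X)=f(X\cup\{v\})-f(X)$. The function $f$ is monotone if all these gains are non-negative. It is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, or equivalently, if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. A matroid rank function is an integer-valued monotone submodular function with $f(\emptyset)=0$ and $f(\{v\})\le1$ for all $v$.

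An instance consists of submodular functions $f_1,\dots,f_d:2^V\to\mathbb R_+$ and a budget $b\in[n]$. Let $\mathcal C=\{X\subseteq V:|X|\le b\}$ and $\mathrm{opt}(\boldsymbol w)=\max_{X\in\mathcal C}f^{\boldsymbol w}(X)$. A query at $X$ returns $\boldsymbol f(X)=(f_1(X),\dots,f_d(X))$. Polynomial time and size refer to $n$, $d$ and the bit length of the function values.

**Definition 1** (Summary Scheme)**.** *A summary scheme consists of a builder and a decoder, which know $V,b,d$ and may share random bits. The builder queries the objectives and outputs a bit string, the summary. Given the summary and $\boldsymbol w\in\mathbb R_+^d$, the decoder returns $X_{\boldsymbol w}\in\mathcal C$ without making queries. The regret ratio on an instance is*

$$\sup_{\boldsymbol w:\ \mathrm{opt}(\boldsymbol w)>0}\left(1-\frac{\mathbb E[f^{\boldsymbol w}(X_{\boldsymbol w})]}{\mathrm{opt}(\boldsymbol w)}\right).\tag{2}$$

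A regret ratio of $1-1/\gamma$ corresponds to the approximation factor $\gamma$. A list stored with its objective vectors is a summary, for which Eq. (2) becomes Eq. (1). The following standard argument shows the limit of lists.

**Lemma 1.** *There is an instance with linear objectives and $n=d$ on which every list of $k$ solutions has regret ratio at least $1-(1+\log_2k)/\lfloor\sqrt d\rfloor$.*

*Proof.* Let $V=[d]$, $f_i(X)=|X\cap\{i\}|$ and $b=\lfloor\sqrt d\rfloor$. Let $\boldsymbol w$ be the indicator vector of a uniformly random $b$-set $R$, so that $\mathrm{opt}(\boldsymbol w)=b$. For $X\in\mathcal C$, we have $\Pr[|X\cap R|\ge s]\le\binom bs(b/d)^s\le1/s!\le2^{1-s}$. Take $s=\lfloor\log_2k\rfloor+2$ and apply the union bound. □

We use three known facts about a non-negative submodular function $f$.

- **(F1)** If $f$ is monotone, the greedy algorithm is a $(1-1/e)$-approximation under any size constraint (Nemhauser, Wolsey, and Fisher 1978).
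- **(F2)** In general, there is a deterministic polynomial-time $(1/e)$-approximation under any size constraint (Buchbinder and Feldman 2018).
- **(F3)** If $X(1/2)$ keeps each item of $X$ independently with probability $1/2$, then $\mathbb E[f(X(1/2))]\ge\frac14\max_{Y\subseteq X}f(Y)$ (Feige, Mirrokni, and Vondrák 2011).

## The RRMC Algorithm

In this section, we present RRMC, for Regret Ratio Minimization by Composing stored solutions. We first describe it for monotone objectives. Here $\mathcal A$ is the greedy algorithm and $\alpha=1-1/e$. An objective that vanishes on $\mathcal C$ is detected by one run of $\mathcal A$ and discarded, so we assume that there is none.

The builder, shown in Algorithm 1, stores two kinds of sets. The pieces $G_{i,s}$ solve one objective with budget $s$, and can be united later. The list $S$ contains solutions that serve many objectives together. To fill $S$, RRMC does not sample a fixed grid of weights. Instead, each item proposes one vector of priorities, namely its own normalized marginal gains.

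**Algorithm 1** RRMC Builder

**Input**: objectives $f_1,\dots,f_d$; budget $b$
**Process**:

1. for $i\in[d]$ and $0\le s\le b$, let $G_{i,s}$ be the output of $\mathcal A$ on $f_i$ with budget $s$;
2. $S\leftarrow\{G_{1,b},\dots,G_{d,b}\}$;
3. $(\boldsymbol z,B)\leftarrow\mathrm{BALANCE}(1,\dots,1)$;
4. for $i\in[d]$ and $v\in V$, let $\delta_{i,v}=f_i(v\mid B)$;
5. for $v\in V$, let $\boldsymbol p^v=(\delta_{i,v}/z_i)_{i\in[d]}$, and run $\mathrm{BALANCE}(\boldsymbol p^v)$ if $\boldsymbol p^v\neq\boldsymbol0$;
6. **return** $S$ and all pieces, with their objective vectors.

The procedure BALANCE, shown in Algorithm 2, adds solutions to $S$ until some mixture of them is approximately proportionally fair for the priorities $\boldsymbol p$ (Kelly, Maulloo, and Tan 1998). It applies the method of Frank and Wolfe (1956) to a weighted sum of logarithms.

**Algorithm 2** BALANCE Procedure

**Input**: non-zero $\boldsymbol p\in\mathbb R_+^d$
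**Process**:

1. let $\bar p_i=0.9\,p_i/\|\boldsymbol p\|_1+0.1/d$ and $\eta=1/(250d)$;
2. $\boldsymbol x\leftarrow\frac1d\sum_{i}\boldsymbol f(G_{i,b})$;
3. let $\boldsymbol u=(\bar p_i/x_i)_{i\in[d]}$, run $\mathcal A$ on $f^{\boldsymbol u}$ with budget $b$, and add its output $X$ to $S$;
4. if $f^{\boldsymbol u}(X)\le1.1$, **return** $(\boldsymbol x,X)$;
5. $\boldsymbol x\leftarrow(1-\eta)\boldsymbol x+\eta\boldsymbol f(X)$, and go to line 3.

Given $\boldsymbol w$, the decoder computes

$$\Lambda_1=\max_{X\in S}f^{\boldsymbol w}(X),\qquad\Lambda_2=\max_{b_1+\dots+b_d\le b}\ \sum_{i}w_if_i(G_{i,b_i}),$$

the latter by dynamic programming in $O(db^2)$ steps. If $\Lambda_1\ge\Lambda_2$, it returns the best member of $S$. Otherwise, it returns $\bigcup_iG_{i,b_i}$ for the best split of the budget. The output is feasible, and by monotonicity its value is at least $\max\{\Lambda_1,\Lambda_2\}$.

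## Theoretical Analysis

In this section, we bound the regret ratio of RRMC, first for monotone objectives and then in general.

**Theorem 1.** *For non-negative monotone submodular objectives under a size constraint, RRMC has regret ratio at most*

$$1-\frac1{3d^{1/3}+1}.$$

*It is deterministic, runs in polynomial time, makes $O(n^2bd\log(2d))$ queries, and stores $O(nd\log(2d))$ sets with their objective vectors.*

The proof needs two lemmas. Neither uses monotonicity, and both hold for any deterministic $\alpha$-approximation algorithm $\mathcal A$. Let $\kappa=11/(9\alpha)$.

**Lemma 2.** *$\mathrm{BALANCE}(\boldsymbol p)$ runs $\mathcal A$ at most $1+5000d\ln(d/\alpha)$ times. The returned vector $\boldsymbol x$ is positive, is a convex combination of objective vectors of members of $S$, and satisfies*

$$\forall Y\in\mathcal C:\quad\sum_ip_i\frac{f_i(Y)}{x_i}\le\kappa\|\boldsymbol p\|_1.\tag{3}$$

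*Proof.* Positivity and the convex combination property hold after line 2 and are preserved by line 5. At termination, $f^{\boldsymbol u}(Y)\le1.1/\alpha$ for all $Y\in\mathcal C$. Since $\bar p_i\ge0.9p_i/\|\boldsymbol p\|_1$, Eq. (3) follows.

Let $\Phi=\sum_i\bar p_i\ln x_i$ and $o_i=\max_{Y\in\mathcal C}f_i(Y)$. Initially $x_i\ge\alpha o_i/d$, and always $x_i\le o_i$. Thus, $\Phi$ can grow by at most $\ln(d/\alpha)$ in total.

In an iteration that reaches line 5, scale the numbers $f_i(X)/x_i$ down by a common factor to obtain $\xi_i\ge0$ with $\sum_i\bar p_i\xi_i=1.1$. As $\bar p_i\ge0.1/d$, we have $\xi_i\le11d$, and hence $\sum_i\bar p_i(\xi_i-1)^2\le\sum_i\bar p_i\xi_i^2\le12.1d$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the increase of $\Phi$ is at least

$$\sum_i\bar p_i\ln(1+\eta(\xi_i-1))\ge0.1\eta-12.1d\eta^2\ge\frac1{5000d}.$$

This bounds the number of iterations. □

Lemma 3 is the source of the exponent $1/3$. It bounds the contribution of items to many objectives in terms of their largest contribution to a single one.

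**Lemma 3.** *Suppose that line 5 of Algorithm 1 is run with numbers $\delta_{i,v}\ge0$ such that $\|\boldsymbol p^v\|_1\le\mu d/b$ for all $v$. Let $\boldsymbol w\in\mathbb R_+^d$, $O\in\mathcal C$ and $H=\{i:f_i(O)\ge d^{1/3}z_i\}$. For $v\in O$, let $0\le a_{i,v}\le\delta_{i,v}$ and $m_v=\max_iw_ia_{i,v}$. Then*

$$\sum_{i\notin H}w_if_i(O)\le d^{1/3}\Lambda_1,\qquad\sum_{v\in O}\sum_{i\in H}w_ia_{i,v}\le d^{1/3}\sqrt{\kappa\mu\Lambda_1\sum\nolimits_{v\in O}m_v}.$$

*Proof.* By Lemma 2, every vector $\boldsymbol x$ returned by BALANCE satisfies $\sum_iw_ix_i\le\Lambda_1$. Taking $\boldsymbol x=\boldsymbol z$ gives the first inequality.

Items with $\boldsymbol p^v=\boldsymbol0$ contribute nothing to the second one. For any other $v\in O$, let $\boldsymbol x$ be returned by $\mathrm{BALANCE}(\boldsymbol p^v)$. For $i\in H$, we have $a_{i,v}\le p_i^vz_i\le p_i^vf_i(O)/d^{1/3}$. Therefore,

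$$\begin{aligned}
\sum_{i\in H}w_ia_{i,v}&\le\sqrt{m_v}\sum_{i\in H}\sqrt{w_ia_{i,v}}\le\sqrt{\frac{m_v}{d^{1/3}}}\ \sum_{i}\sqrt{w_ix_i}\,\sqrt{\frac{p_i^vf_i(O)}{x_i}}\\
&\le\sqrt{\frac{m_v}{d^{1/3}}}\sqrt{\Lambda_1\cdot\frac{\kappa\mu d}{b}}=d^{1/3}\sqrt{\frac{\kappa\mu\Lambda_1m_v}{b}},
\end{aligned}$$

where the third inequality holds by the Cauchy–Schwarz inequality and Eq. (3). Finally, $|O|\le b$ implies $\sum_{v\in O}\sqrt{m_v/b}\le\sqrt{\sum_{v\in O}m_v}$. □

The idea for Theorem 1 is now simple. Objectives outside $H$ are served by the mixture $\boldsymbol z$. For the others, either the optimal items each help only a few objectives, and a union of pieces is good, or some item helps many, and the solutions it proposed are good.

**Proof of Theorem 1.** The resource bounds follow from Lemma 2, because BALANCE is called at most $n+1$ times and a greedy run makes $O(nb)$ queries.

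The set $B$ is the greedy solution for the weights $u_i=1/(dz_i)$, and $f^{\boldsymbol u}(B)\le1.1$. By the greedy rule and submodularity, each of its $b$ steps gained at least $f^{\boldsymbol u}(v\mid B)$, for any $v$. Hence $\|\boldsymbol p^v\|_1=d\,f^{\boldsymbol u}(v\mid B)\le1.1d/b$, and we may take $\mu=1.1$.

Fix $\boldsymbol w$ and an optimal solution $O$, and let $\Lambda=\max\{\Lambda_1,\Lambda_2\}$. Order $O$ arbitrarily, let $O_{<v}$ be the set of items preceding $v$, and put $a_{i,v}=f_i(v\mid B\cup O_{<v})$. Then $0\le a_{i,v}\le\delta_{i,v}$, and

$$f_i(O)\le f_i(B\cup O)=f_i(B)+\sum_{v\in O}a_{i,v}.\tag{4}$$

Assign each $v\in O$ with $m_v>0$ to an objective $i$ with $w_ia_{i,v}=m_v$, and let $O_i$ be the set assigned to $i$. By submodularity, $a_{i,v}\le f_i(v\mid O_i\cap O_{<v})$ for $v\in O_i$. Summing gives $\sum_{v\in O_i}a_{i,v}\le f_i(O_i)$. Since $\sum_i|O_i|\le b$,

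$$\sum_{v\in O}m_v\le\sum_iw_if_i(O_i)\le\frac1\alpha\sum_iw_if_i(G_{i,|O_i|})\le\frac{\Lambda_2}\alpha.\tag{5}$$

Apply Eq. (4) to the objectives in $H$, and recall that $B\in S$. Lemma 3 and Eq. (5) give

$$\mathrm{opt}(\boldsymbol w)\le d^{1/3}\Lambda+\Lambda+d^{1/3}\sqrt{\kappa\mu/\alpha}\;\Lambda.$$

As $\kappa\mu/\alpha=121/(90\alpha^2)<4$, the right side is at most $(3d^{1/3}+1)\Lambda$. The decoder achieves at least $\Lambda$, so the theorem holds. □

### Non-monotone Objectives

Without monotonicity, the gains of an item for different objectives can cancel, and uniting pieces can destroy value. We handle the first issue by growing two disjoint sets for each objective, a device used for one objective by Han et al. (2020). We handle the second by sampling.

**Theorem 2.** *For non-negative submodular objectives under a size constraint, there is a polynomial-time summary scheme, with a deterministic builder and a randomized decoder, whose regret ratio is $1-\Omega(d^{-1/3})$.*

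*Proof.* Use the algorithm of (F2) as $\mathcal A$, so that $\alpha=1/e$. Keep only $\boldsymbol z$ from line 3 of Algorithm 1, and replace line 4 as follows. Start with empty sets $B$ and $B_i,B_i'$ for $i\in[d]$. For $v\notin B$, let

$$\delta_i(v)=\max\{0,\ f_i(v\mid B_i),\ f_i(v\mid B_i')\}.$$

Repeat the following step $b$ times. Pick $v\notin B$ with the largest score $\sum_i\delta_i(v)/z_i$ and add it to $B$. For each $i$ with $\delta_i(v)>0$, also add $v$ to one of $B_i,B_i'$ that attains $\delta_i(v)$.

At the end, let $\delta_{i,v}=\delta_i(v)$ for $v\notin B$, and $\delta_{i,v}=0$ for $v\in B$. Add $B$ and the numbers $y_i=f_i(B_i)+f_i(B_i')$ to the summary.

The decoder also computes $\Lambda_3=\frac12\sum_iw_iy_i$. According as $\Lambda_1$, $\Lambda_2$ or $\Lambda_3$ is largest, it returns the best member of $S$, the sample $(\bigcup_iG_{i,b_i})(1/2)$, or the sample $B(1/2)$. By (F3), applied to each $f_i$, its expected value is at least $\Lambda/4$, where $\Lambda=\max\{\Lambda_1,\Lambda_2,\Lambda_3\}$.

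By (F3), $\mathbb E[f_i(B(1/2))]\ge y_i/8$. Since $B(1/2)$ is feasible, Eq. (3) gives $\sum_iy_i/z_i\le8\kappa d$. The $b$ selected scores sum to at most $\sum_iy_i/z_i$, and the score of an item never increases. Hence Lemma 3 applies with $\mu=8\kappa$.

Fix $\boldsymbol w$ and an optimal solution $O$, and let $O'=O\setminus B$. For $v\in B\setminus B_i$, the final value of $f_i(v\mid B_i)$ is at most the value of $\delta_i(v)$ when $v$ was picked. That value is the positive gain of $v$ in $B_i'$ if $v\in B_i'$, and is zero otherwise. By submodularity,

$$f_i(O\cup B_i)\le f_i(O'\cup B_i)+f_i(B_i'),$$

and the same holds with $B_i$ and $B_i'$ exchanged. These two sets are disjoint, so submodularity and non-negativity give

$$f_i(O)\le f_i(O\cup B_i)+f_i(O\cup B_i')\le y_i+f_i(O'\cup B_i)+f_i(O'\cup B_i').$$

For each $i$, name the two sets so that adding $O'$ gains at least as much on $B_i$ as on $B_i'$. Put $a_{i,v}=\max\{0,f_i(v\mid B_i\cup O'_{<v})\}$ for $v\in O'$, and $a_{i,v}=0$ for $v\in O\cap B$. Then $0\le a_{i,v}\le\delta_{i,v}$, and

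$$f_i(O)\le2y_i+2\sum_{v\in O}a_{i,v}.$$

Eq. (5) remains valid, because an item is assigned to $i$ only if $a_{i,v}>0$, and then $a_{i,v}$ is an actual marginal gain. Lemma 3 now yields

$$\mathrm{opt}(\boldsymbol w)\le\left(d^{1/3}+4+2d^{1/3}\sqrt{8\kappa^2/\alpha}\right)\Lambda=O(d^{1/3})\,\Lambda.\qquad□$$

## Lower Bounds

In this section, the builder and the decoder may be randomized and may use unlimited computation.

**Theorem 3.** *For every integer $K\ge1$ and all sufficiently large $d$, there are $n$ and $b$, with $d\le n\le d^{O(K)}$, for which the following holds. Every summary scheme that uses at most $n^K$ bits, or at most $n^K$ queries, has regret ratio at least $1-O(K/d^{1/3})$ on some instance whose $d$ objectives are matroid rank functions. The implied constants are absolute.*

**Theorem 4.** *For every $\rho\in(0,1)$, there are constants $c,r>0$ such that for all sufficiently large $d$, there are $n\le d^r$ and $b$ for which the following holds. Every summary scheme that uses at most $2^{cd}$ bits, or at most $2^{cd}$ queries, has regret ratio greater than $1-\rho$ on some instance whose $d$ objectives are matroid rank functions.*

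In Theorem 3, both $d$ and all function values are at most $n$, so every polynomial bound is covered by some $K$. Thus, the factor in Theorems 1 and 2 has the optimal order.

The size $2^{\Omega(d)}$ in Theorem 4 is optimal up to the constant in the exponent. For small fixed $\epsilon>0$, every symmetric convex body in $\mathbb R^d$ is approximated within a factor $1+\epsilon$ by an inner polytope with $2^{O(d)}$ vertices (Barvinok 2014, Corollary 1.2). Apply this to the convex hull of all sign changes of the feasible objective vectors. By Carathéodory's theorem, a list of $2^{O(d)}$ solutions with regret ratio at most $\epsilon$ exists.

The proof idea is to plant $M$ weight vectors, where $M$ is much larger than the summary. Items come in $h$ colors, and each planted weight vector is served well only by one secret color. The difficulty is that the $M$ secrets must be independent, although there are only $d$ objectives. Lemma 4 provides functions that can hold so many secrets. Its case $L=2$ is essentially the construction of Balcan and Harvey (2018). Theorem 4 needs larger $L$.

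**Lemma 4.** *Let $t,h\ge2$ be powers of two, let $L\ge2$ be an integer, and suppose that*

$$\lambda:=4t\,(4h)^{-2^{L-1}}\ge1.\tag{6}$$

*Let $(A_j)_{j\in J}$ be a finite family of subsets of a finite set $W$, any $L$ of which (with distinct indices) have at most $\lambda$ common items. Then there is a matroid rank function $g$ on $W$ such that:*

1. *$g(A_j)\le t/h$ for all $j\in J$;*
2. *$g(F)=t/2$ whenever $|F|=t$ and $|F\cap A_j|\le\lambda$ for all $j\in J$.*

*Proof.* Let $c_\ell=4t(4h)^{-2^{\ell-1}}$ for $\ell\in[L]$. These are strictly decreasing positive integers with $c_1=t/h$, $c_L=\lambda$ and $c_{\ell+1}=c_\ell^2/(4t)$.

Call $T\subseteq J$ a *term* if $1\le|T|\le L-1$. Let $Q$ consist of all terms and all items of $W$. For an item $v$ and any non-empty $T\subseteq J$, define

$$\langle v\rangle=\{v\},\qquad\langle T\rangle=\{\text{terms }T'\supseteq T\}\cup\bigcap\nolimits_{j\in T}A_j.$$

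Then $\langle T\rangle\cap\langle T'\rangle=\langle T\cup T'\rangle$. Writing $x\preceq y$ for $x\in\langle y\rangle$ makes $Q$ a partially ordered set. An *ideal* is a downward closed subset of $Q$. For $Y\subseteq Q$, let $\langle Y\rangle=\bigcup_{y\in Y}\langle y\rangle$.

Give each item the cost $c(v)=1$ and each term the cost $c(T)=c_{|T|}>1$. For an ideal $D$, let $\mathrm{cost}(D)$ be the total cost of its maximal elements. This is subadditive under unions. Also, $\mathrm{cost}(\langle T\rangle)\le c_{\min\{|T|,L\}}$, because $\langle T\rangle$ consists of at most $\lambda$ items when $|T|\ge L$.

Working upwards in $Q$, choose integers $\omega(x)$ such that $\sum_{x\in\langle y\rangle}\omega(x)=c(y)$ for every $y\in Q$. Write $\omega(D)=\sum_{x\in D}\omega(x)$. We establish three properties.

*(a) Let $y\in Q$ and $Y\subseteq Q$ with $y\notin\langle Y\rangle$. If each member of $Y$ costs at least $c(y)$, and their total cost is at most $2t$, then $\mathrm{cost}(\langle y\rangle\cap\langle Y\rangle)\le c(y)/2$.*

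If $y$ is an item, the intersection is empty. Let $y$ be a term $T$ of size $\ell$. Then $Y$ consists of at most $2t/c_\ell$ terms $T'$, none of which is contained in $T$. Each $\langle T\cup T'\rangle$ costs at most $c_{\ell+1}$, so their union costs at most $2tc_{\ell+1}/c_\ell=c_\ell/2$.

*(b) If $D$ is an ideal with $\mathrm{cost}(D)\le2t$, then $\mathrm{cost}(D)/2\le\omega(D)\le\mathrm{cost}(D)$.*

We use induction on $|D|$; the empty ideal is trivial. Let $y$ be a cheapest maximal element of $D$, and let $Y$ be the set of the other maximal elements. Then

$$\omega(D)=\omega(\langle Y\rangle)+c(y)-\omega(\langle y\rangle\cap\langle Y\rangle).$$

Both ideals on the right omit $y$, and $\mathrm{cost}(\langle Y\rangle)=\mathrm{cost}(D)-c(y)$. By (a) and induction, $\omega(\langle y\rangle\cap\langle Y\rangle)\in[0,c(y)/2]$. Applying the induction hypothesis to $\langle Y\rangle$ proves (b).

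*(c) If the ideals $D,D'$ each cost at most $t$, then $D\cup D'$ and $D\cap D'$ each cost at most $2t$.*

Only the intersection needs proof. It is the union of the sets $\langle y\rangle\cap\langle y'\rangle$, where $y$ is maximal in $D$ and $y'$ is maximal in $D'$. Charge each pair to its cheaper member, breaking ties arbitrarily. The union of the sets charged to a member $x$ is $\langle x\rangle$ if some partner $x'$ satisfies $x\preceq x'$. Otherwise, it costs at most $c(x)/2$ by (a). Summing over the maximal elements of $D$ and $D'$ proves (c).

Now define, for $X\subseteq W$,

$$g(X)=\min\big(\{t/2\}\cup\{\omega(D):D\supseteq X\text{ is an ideal},\ \mathrm{cost}(D)\le t\}\big).$$

By (b), $g\ge0$. Also by (b), an ideal with cost in $(t,2t]$ has $\omega(D)>t/2$. Hence $g(X)\le\omega(D)$ holds for every ideal $D\supseteq X$ of cost at most $2t$. The function $g$ is integer-valued and monotone, with $g(\emptyset)=0$ and $g(\{v\})\le1$.

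To check submodularity, take $X,X'\subseteq W$. If $g(X)=t/2$, then $g(X\cup X')\le g(X)$ and $g(X\cap X')\le g(X')$, which suffices. The case $g(X')=t/2$ is symmetric. Otherwise, let $D,D'$ attain the two minima. By (c),

$$g(X)+g(X')=\omega(D\cup D')+\omega(D\cap D')\ge g(X\cup X')+g(X\cap X').$$

Finally, $g(A_j)\le\omega(\langle\{j\}\rangle)=t/h$. For $F$ as in the statement, each $\langle y\rangle$ contains at most $c(y)$ items of $F$. Every ideal containing $F$ therefore costs at least $t$, and (b) gives $g(F)=t/2$. □

Next, we describe how items and objectives should be connected.

**Definition 2** (Design)**.** *Let $t,h,L,\lambda$ be as in Lemma 4. A design consists of a finite set $E$, an $r$-element set $N(u)\subseteq[d]$ for each $u\in E$, and non-empty sets $I_1,\dots,I_M\subseteq[d]$. Write*

$$E_i=\{u:i\in N(u)\},\quad O_j=\{u:N(u)\subseteq I_j\},\quad U_j=\{u:|N(u)\cap I_j|>r/h\}.$$

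*We require:*

- **(D1)** *$|O_j|=b$ for all $j$, and $|E_i\cap O_j|=t$ for $i\in I_j$;*
- **(D2)** *$|E_i\cap O_j\cap U_{j'}|\le\lambda$ for $j\ne j'$ and $i\in I_j\cap I_{j'}$;*
- **(D3)** *$|E_i\cap U_{j_1}\cap\dots\cap U_{j_L}|\le\lambda/h$ for distinct $j_1,\dots,j_L$ and $i\in I_{j_1}\cap\dots\cap I_{j_L}$.*

**Lemma 5.** *Given a design, consider the instances with $n=h|E|$ items, budget $b$ and $d$ matroid rank functions. Every summary scheme with at most $M/h-1$ bits has regret ratio greater than $1-9/h$ on one of them. The same holds for every scheme with at most $(M/h-1)/(dn)$ queries.*

*Proof.* Let $V=E\times[h]$, and call the second coordinate of an item its color. Choose $\sigma_1,\dots,\sigma_M\in[h]$ independently and uniformly. For each $i$, apply Lemma 4 to $W_i=E_i\times[h]$ and the sets

$$A_{i,j}=(E_i\cap U_j)\times([h]\setminus\{\sigma_j\}),\qquad\text{for all }j\text{ with }i\in I_j.$$

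Its hypothesis holds by (D3). With the resulting function $g_i$, put $f_i(X)=g_i(X\cap W_i)$. Let $\boldsymbol w^j$ be the indicator vector of $I_j$. Counting incidences in (D1) gives $|I_j|\,t=rb$.

The set $O_j\times\{\sigma_j\}$ is feasible. For $i\in I_j$, it has $t$ items in $W_i$, misses $A_{i,j}$, and meets every other $A_{i,j'}$ in at most $\lambda$ items by (D2). Hence $\mathrm{opt}(\boldsymbol w^j)\ge|I_j|\,t/2=rb/2$.

Now let $X\in\mathcal C$ have $\theta b$ items of color $\sigma_j$. We split $X$ into three parts and bound $f^{\boldsymbol w^j}$ on each.

- The items of color $\sigma_j$ have value at most $r\theta b$.
- The other items in $U_j\times[h]$ have value at most $\sum_{i\in I_j}g_i(A_{i,j})\le rb/h$.
- Each remaining item lies in $W_i$ for at most $r/h$ indices $i\in I_j$, so these items have value at most $rb/h$.

By subadditivity,

$$\frac{f^{\boldsymbol w^j}(X)}{\mathrm{opt}(\boldsymbol w^j)}\le2\theta+\frac4h.\tag{7}$$

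Fix the random bits of the scheme. There are at most $2^{M/h}$ possible summaries, and each fixed summary $s$ determines the outputs for $\boldsymbol w^1,\dots,\boldsymbol w^M$. Let $\theta_j^sb$ be the number of items of color $\sigma_j$ in the $j$-th output. For fixed $s$, the variables $\theta^s_j\in[0,1]$ are independent, and $\mathbb E[2^{\theta_j^s}]\le1+\mathbb E[\theta_j^s]\le1+1/h$. By Jensen's inequality,

$$\mathbb E\Big[\max_s\sum_j\theta_j^s\Big]\le\log_2\sum_s\mathbb E\big[2^{\sum_j\theta_j^s}\big]\le(1+\log_2e)\frac Mh.$$

This bound covers the summary actually built. The average of Eq. (7) over $j$, the colors and the random bits is therefore at most $(6+2\log_2e)/h<9/h$. Some choice of $j$ and the colors attains at most this average.

For the last statement, the answer to a query has $d\lceil\log_2(n+1)\rceil\le dn$ bits. The sequence of answers is itself a summary, since the decoder can replay the builder from it. □

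It remains to construct designs. The first uses restrictions of polynomials to curves, an idea from low-degree testing (Rubinfeld and Sudan 1996).

**Proof of Theorem 3.** Let $\Delta$ be the least power of two with $\Delta\ge6K+17$. Let $q$ be the largest power of two with $q^3\le d$, and let $h=q/(4\Delta)$, which is at least two for large $d$. Identify $q^3$ of the objectives with the points of $\mathbb F_q^3$, leaving the others unused.

Let $E$ consist of the pairs $(\phi,\psi)$ of univariate polynomials over $\mathbb F_q$ with $\deg\phi\le3$ and $\deg\psi\le3\Delta$. For such a pair, and for each bivariate polynomial $P$ of total degree at most $\Delta$, define

$$N(\phi,\psi)=\{(x,\phi(x),\psi(x)):x\in\mathbb F_q\},\qquad I_P=\{(x,y,P(x,y)):x,y\in\mathbb F_q\}.$$

Thus $r=q$. The curve $N(\phi,\psi)$ lies on the surface $I_P$ if $\psi(x)=P(x,\phi(x))$ as polynomials. Otherwise, they share at most $3\Delta<r/h$ points. Hence $U_P=O_P$, and this set has exactly one member for each $\phi$. So (D1) holds with $b=q^4$ and $t=q^3$. We take $L=2$, so that $\lambda=t/(4h^2)\ge1$.

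Let $P\ne P'$ and $i=(x_0,y_0,z_0)\in I_P\cap I_{P'}$. There are at most $\Delta$ values of $x$ for which $(P-P')(x,\cdot)$ is the zero polynomial. Since $q\ge8\Delta$, we can choose three other values $x_1,x_2,x_3$, distinct from each other and from $x_0$.

A member $(\phi,\psi)$ of $E_i\cap O_P\cap O_{P'}$ has $\phi(x_0)=y_0$. For $a=1,2,3$, the value $\phi(x_a)$ is one of the at most $\Delta$ roots of $(P-P')(x_a,\cdot)$. These four values determine $\phi$, and hence $\psi$. Therefore,

$$|E_i\cap O_P\cap O_{P'}|\le\Delta^3=\frac t{64h^3}\le\frac\lambda h,$$

which gives both (D2) and (D3).

We have $n=hq^{3\Delta+5}$, so $d\le8q^3\le n\le q^{3(\Delta+2)}\le d^{\Delta+2}$. Moreover,

$$M=q^{(\Delta+1)(\Delta+2)/2}\ge n^{(\Delta+1)/6}\ge n^{K+3}.$$

Since $n\ge2h$, we get $M/h-1\ge n^{K+2}\ge n^K\cdot dn$. Lemma 5 thus applies to both kinds of schemes, and $9/h=36\Delta/q\le72\Delta/d^{1/3}=O(K/d^{1/3})$. □

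The second design takes all $r$-tuples over a set. Now many tuples fit $I_j$ only partly, and two sets $U_j$ can share far more than $\lambda$ members of $E_i$. This is why Lemma 4 allows general $L$.

**Proof of Theorem 4.** We choose the constants in the following order:

- a power of two $h\ge9/\rho$;
- an integer $L\ge2$ with $8h\,(e^{1/4}/2)^{L/h}\le1/2$, and $\epsilon=4(4h)^{-2^{L-1}}$;
- an integer $r\ge4h$ with $e^{-r/(8h^2)}\le\epsilon$ and $2^{L-r}\le\epsilon/h$.

Let $s$ be the largest power of two with $4hrs\le d$, and let $\Gamma=[s]\times[4h]$. Let $R_1,\dots,R_M\subseteq\Gamma$ be the graphs of independent uniformly random functions from $[s]$ to $[4h]$. We want two properties:

1. $|R_j\cap R_{j'}|/s\le1/(2h)$ for all $j\ne j'$;
2. for any $L$ distinct indices, if $\nu(x)$ counts those whose set contains $x$, then $\frac1{|\Gamma|}\sum_{x\in\Gamma}2^{\nu(x)}\le2e^{L/(4h)}$.

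Each left side is an average of $s$ independent variables in $[0,2^L]$, one for each member of $[s]$. The means are $1/(4h)$ and $(1+\frac1{4h})^L\le e^{L/(4h)}$, respectively. By Hoeffding's inequality, each condition fails with probability at most $e^{-\beta s}$, where $\beta>0$ depends only on $h$ and $L$. There are at most $2M^L$ conditions. For large $d$, we can therefore fix a family satisfying all of them with $M=\lfloor e^{\beta s/(2L)}\rfloor=2^{\Omega(d)}$.

Identify $4hrs$ of the objectives with $[r]\times\Gamma$, and let

$$E=\Gamma^r,\qquad N(u)=\{(a,u_a):a\in[r]\},\qquad I_j=[r]\times R_j.$$

Then $O_j=R_j^r$, so (D1) holds with $b=s^r$ and $t=s^{r-1}$. Also, $\lambda=\epsilon t\ge1$ for large $d$. Membership in $E_i$ fixes one coordinate of $u$, and we call the other $r-1$ coordinates free.

For (D2), take $u$ uniformly from $E_i\cap O_j$. Its free coordinates lie in $R_{j'}$ independently, each with probability at most $1/(2h)$. If $u\in U_{j'}$, more than $r/h-1$ of them do so, which exceeds the mean by at least $r/(4h)$. By Hoeffding's inequality, this has probability at most $e^{-r/(8h^2)}\le\epsilon$, proving (D2).

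For (D3), take $u$ uniformly from $E_i$, which has $(4h)^{r-1}t$ members. If $u$ lies in all of $U_{j_1},\dots,U_{j_L}$, the sum of $\nu(u_a)$ over its free coordinates is at least $L(r/h-1)$. By property 2 and Markov's inequality, the number of such $u$ is at most

$$(4h)^{r-1}t\cdot\frac{(2e^{L/(4h)})^{r-1}}{2^{L(r/h-1)}}\le2^L\Big(8h\,(e^{1/4}/2)^{L/h}\Big)^rt\le2^{L-r}t\le\frac\lambda h.$$

Finally, $n=h(4hs)^r\le d^r$, so $(M/h-1)/(dn)\ge2^{cd}$ for some constant $c>0$ and all large $d$. Lemma 5 gives a regret ratio greater than $1-9/h\ge1-\rho$. □

## Discussion

RRMC passes the limit of Lemma 1 because its decoder can form exponentially many unions from polynomially many pieces. It does not produce a better list. The closest earlier use of this idea that we know is by Chen, Lin, and Yang (2014), who precompute seed sets for each topic in influence maximization and merge them once the topic mixture is known. Their model mixes edge probabilities rather than objectives, and their guarantee for merging assumes that the topics are fully separated. RRMC needs no such assumption, because line 5 of Algorithm 1 handles items that serve many objectives.

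The proof of Lemma 5 bounds the average over $\boldsymbol w^1,\dots,\boldsymbol w^M$. Thus, the lower bounds also hold when users are drawn from a distribution known in advance.

The lower bounds have two limits. First, their objectives have no short description. For an explicitly given function, such as a coverage function, the input is itself a summary, and the question becomes one of decoding time. Second, the number of items in Theorem 3 grows with $K$. The theorem determines the best factor in terms of $d$, but not the best joint dependence on $d$ and $n$.

## Conclusion

In this paper, we study how well all weighted sums of $d$ submodular objectives can be solved in advance under a size constraint. With polynomially many queries or bits, the best approximation factor in terms of $d$ is $\Theta(d^{1/3})$, and RRMC attains it in polynomial time. A constant factor requires $2^{\Omega(d)}$ bits in the worst case, whatever is stored.

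Two questions remain open. One is the best factor for summary sizes between polynomial and exponential. The other is the best exponent under matroid constraints, where a union of pieces need not be feasible.
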